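# Truncation method for randomly perturbed nonconvex programming in fixed dimension with linearly many constraint evaluations

Claude

*Autonomous unpublished manuscript*

A convex program in $n$ variables is determined by at most $n+1$ of its $q$ constraints, and for fixed $n$ it can be solved with $O(q)$ constraint evaluations and a few small subproblems. In this paper, both facts are extended to nonconvex minimax problems with weakly convex data on a compact convex set, when a random linear term is added to the objective. Fix the dimension, the set, the curvature bound and the size of the perturbation. Then on average $O(\ln q)$ of the functions determine all stationary points, and this order is sharp. A randomized truncation algorithm finds an exact stationary point of the perturbed problem with $O(q)$ expected function evaluations, plus calls to an arbitrary exact local solver. With any prescribed probability less than one, the number and the sizes of these calls are polylogarithmic in $q$. For nonlinear programs, a descent solver gives a KKT point under a quantitative Mangasarian–Fromovitz condition. If the solver is global and the right-hand side is also perturbed, a global solution is obtained with prescribed probability and without any constraint qualification. For polynomials of fixed degree this takes $O(q)$ arithmetic operations. The constants grow at least exponentially with $n$.

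Keywords: nonconvex programming; constraint truncation; Helly-type theorem; Clarkson's algorithm; smoothed analysis

AMS Subject Classification: 90C26; 90C30; 90C34; 90C60; 52A35

## 1. Introduction

This paper concerns the nonlinear program

$$\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & g_j(x)\le 0,\ \ j\in\mathbf q,\qquad x\in X,\end{aligned}\tag{1}$$

where $X\subset R^n$ is compact and convex, $\mathbf q=\{1,\dots,q\}$, and $f,g_j$ are smooth but not necessarily convex. We think of $n$ as small and of $q\ge2$ as very large, as in discretized semi-infinite programming. A point $x\in X$ is a Karush–Kuhn–Tucker (KKT) point of (1) if there are multipliers $\xi_j$ with

$$-\nabla f(x)-\sum_{j\in\mathbf q}\xi_j\nabla g_j(x)\in N_X(x),\qquad \xi_jg_j(x)=0,\quad \xi_j\ge0,\quad g_j(x)\le0,\tag{2}$$

where $N_X(x)$ is the normal cone of $X$ at $x$.

In [13], Feng, Lin and Yu proved that, under a normal cone condition, a homotopy path leads to a KKT point. In [24], Yu, Feng and Zhang replaced the constraints by one aggregate constraint, which makes the size of the linear systems independent of $q$. In [22], building on [23], Xiao, Xiong and Yu truncated the aggregate: function values select the nearly active constraints, and only these are differentiated. The observed savings are large, but no bound is given on the number of iterations or of selected constraints. In Table 6 of [22], the latter number is roughly proportional to $q$. This raises two questions. How many constraints does a nonconvex program really need? Can they be found with a bounded number of function values per constraint?

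For convex programs the answers are classical. By Helly's theorem, $n+1$ constraints determine the optimal value. Megiddo [17] solved linear programs in $O(q)$ time for fixed $n$, and Clarkson [8] and Seidel [19] gave randomized algorithms of the same order. These extend to convex programs and to other problems with a bounded Helly number [1,3].

Without convexity, all $q$ constraints may be needed (Example 4.1). General exact methods for polynomial data take $q^{O(n)}$ operations [4]. For the enclosing cylinder problem, one of the test problems of [22], the specialized method of [2] takes $O(q^{3+\varepsilon})$. Even maximizing the Euclidean norm over a polytope is W[1]-hard with respect to $n$ [15], so a worst-case linear bound for global solutions is not to be expected.

In this paper, we show that the convex theory is recovered after a random perturbation. We replace (1) by

$$\min\{f(x)-c^{\mathrm T}x\ :\ g_j(x)\le b,\ j\in\mathbf q,\ x\in X\},\tag{3}$$

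where $c$ is random and $b$ is zero or random. A linear term of this kind is already present in the homotopies of [13,22,24], through the generic starting point. We work with the minimax problems

$$M_S(c):\qquad \min_{x\in X}\ h_S(x)-c^{\mathrm T}x,\qquad h_S=\max_{j\in S}h_j,\quad \emptyset\ne S\subset\mathbf q,\tag{4}$$

which cover (3) through the exact penalty $h_j=f+\kappa\max\{g_j-b,0\}$. Suppose that the $h_j$ are $\rho$-weakly convex, $X$ lies in a ball of radius $R$, and $c$ is uniform in a ball of radius $\sigma$. Put

$$\Theta=1+2\rho R/\sigma .\tag{5}$$

With constants that depend only on $n$, the results are as follows.

- A subset of expected size $O(\Theta^n\ln q)$ has exactly the same stationary points as the whole family (Theorem 2.3). The bound of that theorem is sharp in both $q$ and $\Theta$ (Example 4.2).
- An exact stationary point is found with $O(\Theta^nq)$ expected function values and $O(\Theta^n\ln^{n+2}q)$ expected calls to any exact local solver. The $k$th call involves at most $k^3$ functions, and no other function is differentiated (Theorem 3.2).
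- With probability $1-\delta$, every stationary point of a random sample of size $O((n\ln(2\Theta)+\ln(1/\delta))/\varepsilon)$ violates at most a fraction $\varepsilon$ of the family (Corollary 2.7). Here the constant is absolute.

The consequences for (3) are given in Theorem 3.3. No normal cone condition is used.

The closest earlier results are of three kinds. Generic nondegeneracy under perturbations was proved by Spingarn and Rockafellar [21], without bounds in terms of $q$. Box counts for branch and bound near a nondegenerate minimizer go back to Du and Kearfott [9]; they depend on the accuracy and on the nondegeneracy constants. For sampled programs, a priori bounds are known in the convex case [6], while the nonconvex bounds of [7] are a posteriori, and those of [16] for Lipschitz constraints require a margin.

Our model is smoothed analysis in the sense of [20]. The proofs use Minty's parametrization [18], a volume comparison like that of Jensen [14], a random order across scales as in [11], backwards analysis [19] and Clarkson's reweighting [8].

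Section 2 contains the Helly-type theorem, and Section 3 the algorithm and its complexity. Examples showing sharpness are given in Section 4, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(r)$ is the closed ball of radius $r$ about the origin. The symbol $C_n$ denotes a constant depending only on $n$, which may change between occurrences. For weights $w_j$ we write $w(S)=\sum_{j\in S}w_j$. The subscript $S$ is omitted when $S=\mathbf q$.

## 2. Test sets of constraints

We use the following assumptions.

- $(C_1)$ $X\subset B(R)$ is nonempty, compact and convex.
- $(C_2)$ Each $h_j$ is continuous on $X$, and $h_j+\frac\rho2\|\cdot\|^2$ is convex on $X$, where $\rho>0$.
- $(C_3)$ $c$ is uniformly distributed in $B(\sigma)$, and $X$ and the $h_j$ do not depend on $c$.

**DEFINITION 2.1** *A point $x\in X$ is stationary for $M_S(c)$ if the directional derivatives satisfy $h_S'(x;y-x)\ge c^{\mathrm T}(y-x)$ for all $y\in X$. The set of its violators is*

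$$V(S,x)=\{j\in\mathbf q: h_j(x)>h_S(x)\}.$$

Clearly $V(S,x)\cap S=\emptyset$. If $V(S,x)=\emptyset$, then $h\ge h_S$ with equality at $x$. Hence a stationary point, local minimizer or global minimizer of $M_S(c)$ without violators has the same property for $M(c)$.

**DEFINITION 2.2** *A nonempty set $H\subset\mathbf q$ is a test set for $c$ if*

(a) *for every nonempty $S$ and every stationary point $x$ of $M_S(c)$, the set $V(S,x)$ is empty or meets $H$;*

(b) *every stationary point $x$ of $M(c)$ is stationary for $M_H(c)$, and $h_H(x)=h(x)$.*

**THEOREM 2.3** *Suppose that $(C_1)$–$(C_3)$ hold. Then there are test sets $H(c)$, $c\in B(\sigma)$, with*

$$\mathbb E\,|H(c)|\le (n+1)^2(17\sqrt n\,\Theta)^n(1+\ln q).$$

*For every $S\supset H(c)$, the problems $M_S(c)$ and $M(c)$ have the same stationary points, the same values at these points, and the same global minimizers.*

*Remark 1* Assumption $(C_2)$ holds if $\nabla^2h_j\succeq-\rho I$ on $X$. For a compact semi-infinite family with continuous Hessians, $\rho$ and $\Theta$ are independent of the discretization. No nondegeneracy is assumed.

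The proof compares (4) with a family of convex problems. For $z\in R^n$ let

$$\psi_S(z)=\min_{x\in X}\{h_S(x)+\rho\|x\|^2-z^{\mathrm T}x\}.\tag{6}$$

The objective in (6) is $\rho$-strongly convex, so it has a unique minimizer $x_S(z)$. Define

$$T_S(z)=z-2\rho x_S(z),\qquad d_S(z)=2\rho(\psi(z)-\psi_S(z)).$$

Then $d_S\ge0$, and $d_S$ does not increase when $S$ grows.

**PROPOSITION 2.4** *Suppose that $(C_1)$ and $(C_2)$ hold, and let $S\ne\emptyset$.*

(i) *$T_S$ is $1$-Lipschitz. The map $x\mapsto z=c+2\rho x$ is a bijection from the stationary points of $M_S(c)$ onto $T_S^{-1}(c)$, with inverse $z\mapsto x_S(z)$. If $c\in B(\sigma)$, then $T_S^{-1}(c)\subset B(\sigma\Theta)$.*

(ii) *$\|T(z)-T_S(z)\|^2\le4d_S(z)$. If $d_S(y)=0$, then $d_S(z)\le\|z-y\|^2$ for all $z$.*

(iii) *Let $S\subset S'$ and $x=x_S(z)$. Then $d_S(z)=d_{S'}(z)$ if and only if $V(S,x)\cap S'=\emptyset$. In that case $x_{S'}(z)=x$ and $V(S',x)=V(S,x)$.*

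(iv) *For every $z$ there is a nonempty $I\subset S$ with $|I|\le n+1$ and $d_I(z)=d_S(z)$.*

*Proof* (i) Let $x=x_S(z)$ and $x'=x_S(z')$. Strong convexity gives $(z-z')^{\mathrm T}(x-x')\ge\rho\|x-x'\|^2$. Therefore

$$\|T_S(z)-T_S(z')\|^2=\|z-z'\|^2-4\rho(z-z')^{\mathrm T}(x-x')+4\rho^2\|x-x'\|^2\le\|z-z'\|^2 .$$

For $x\in X$, the convex function $y\mapsto h_S(y)-c^{\mathrm T}y+\rho\|y-x\|^2$ has the same directional derivatives at $x$ as the objective of $M_S(c)$. So $x$ is stationary exactly when it minimizes this function on $X$, that is, when $x=x_S(c+2\rho x)$. This gives the bijection. Finally, $\|c+2\rho x\|\le\sigma+2\rho R=\sigma\Theta$.

(ii) Since the minimizer in (6) is unique, $\nabla\psi_S=-x_S$. Hence $\nabla d_S=T-T_S$, which is $2$-Lipschitz, and

$$0\le d_S(z+u)\le d_S(z)+\nabla d_S(z)^{\mathrm T}u+\|u\|^2 .$$

The choice $u=-\frac12\nabla d_S(z)$ gives the first assertion. In particular $\nabla d_S(y)=0$ when $d_S(y)=0$, and the same inequality at $y$ gives the second.

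(iii) If $V(S,x)\cap S'=\emptyset$, then $h_{S'}\ge h_S$ with equality at $x$. So $x$ also solves (6) for $S'$, with the same value and the same violators. Conversely, let $\psi_S(z)=\psi_{S'}(z)$. Then $x_{S'}(z)$ solves (6) for $S$, so it equals $x$, and $h_{S'}(x)=h_S(x)$.

(iv) Let $t$ be the largest value of $\psi_I(z)$ over nonempty $I\subset S$ with $|I|\le n+1$. Any $n+1$ or fewer of the convex sets $\{x\in X:h_j(x)+\rho\|x\|^2-z^{\mathrm T}x\le t\}$, $j\in S$, have a common point. By Helly's theorem they all do, so $\psi_S(z)\le t$. ∎

We now construct test sets. Let $\mathcal I$ be the family of nonempty subsets of $\mathbf q$ with at most $n+1$ elements, so $|\mathcal I|\le q^{n+1}$. Fix a total order on $\mathcal I$ that does not depend on $c$.

Let $Q_0=[-\sigma\Theta,\sigma\Theta]^n$. By a *cube* we mean a closed cube obtained from $Q_0$ by repeatedly halving all edges, including $Q_0$ itself. For a cube $Q$ put

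$$\mathcal F(Q)=\{I\in\mathcal I: d_I(y)=0\text{ for some }y\in Q\},\qquad I(Q)=\min\mathcal F(Q).$$

The family $\mathcal F(Q)$ is nonempty by Proposition 2.4(iv), and it can only shrink when $Q$ shrinks. Call $Q$ *relevant* for $c$ if $Q=Q_0$ or $\operatorname{dist}(c,T(Q))\le8\operatorname{diam}Q$. Define

$$H(c)=\bigcup_{Q\text{ relevant for }c}I(Q).\tag{7}$$

Almost every $z\in Q_0$ lies in a unique chain of cubes $Q_0\supset Q_1(z)\supset Q_2(z)\supset\cdots$. For such $z$ put $U(z)=\bigcup_{s\ge0}I(Q_s(z))$.

**PROPOSITION 2.5** *Suppose that $(C_1)$–$(C_3)$ hold. Then (7) is a test set for every $c\in B(\sigma)$. For any weights $\omega_j\ge0$ that do not depend on $c$,*

$$\mathbb E\,\omega(H(c))\le\frac{(17\sqrt n\,\Theta)^n}{\operatorname{vol}Q_0}\int_{Q_0}\omega(U(z))\,dz.\tag{8}$$

*Proof* Write $H=H(c)$. We first show that

$$d_H(z)\le\tfrac1{16}\|T(z)-c\|^2\qquad\text{for all }z\in Q_0.\tag{9}$$

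Let $r=\|T(z)-c\|$ and take a chain of cubes containing $z$. If $r>0$, let $Q$ be the first cube in the chain with $\operatorname{diam}Q\le r/4$. Either $Q=Q_0$ or $\operatorname{diam}Q>r/8$, so $Q$ is relevant. By Proposition 2.4(ii),

$$d_H(z)\le d_{I(Q)}(z)\le(\operatorname{diam}Q)^2\le r^2/16 .$$

If $r=0$, every cube in the chain is relevant, and the first two inequalities give $d_H(z)=0$. This proves (9).

Let $x$ be stationary for $M_S(c)$ with $V(S,x)\cap H=\emptyset$, and put $z=c+2\rho x$. Then $z\in Q_0$ and $T_S(z)=c$. By Proposition 2.4(iii), (9) and Proposition 2.4(ii),

$$d_S(z)=d_{S\cup H}(z)\le d_H(z)\le\tfrac1{16}\|T(z)-T_S(z)\|^2\le\tfrac14d_S(z).$$

Hence $d_S(z)=0$, and $V(S,x)=\emptyset$ by Proposition 2.4(iii) with $S'=\mathbf q$. This is property (a).

If $x$ is stationary for $M(c)$ and $z=c+2\rho x$, then $T(z)=c$, and (9) gives $d_H(z)=0$. Thus $x_H(z)=x$ and $V(H,x)=\emptyset$, which is property (b).

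It remains to prove (8). Since $T$ is $1$-Lipschitz, a cube $Q\ne Q_0$ can be relevant only if $c$ lies within $8.5\operatorname{diam}Q$ of the image of its centre. Hence

$$\mathbb P(Q\text{ is relevant})\le\Big(\frac{8.5\operatorname{diam}Q}{\sigma}\Big)^n=(17\sqrt n\,\Theta)^n\frac{\operatorname{vol}Q}{\operatorname{vol}Q_0}.\tag{10}$$

This also holds for $Q_0$, because the right-hand side then exceeds one.

Let $J(Q)$ be the set of elements of $I(Q)$ that lie in no $I(Q')$ with $Q'\supsetneq Q$. Every cube containing a relevant cube is relevant. So $H(c)$ is the union of the sets $J(Q)$ over the relevant cubes. Also, $U(z)$ is the disjoint union of the sets $J(Q_s(z))$, whence

$$\sum_Q\omega(J(Q))\operatorname{vol}Q=\int_{Q_0}\omega(U(z))\,dz .$$

Multiplying (10) by $\omega(J(Q))$ and summing over $Q$ gives (8). ∎

*Proof of Theorem 2.3* Choose the order on $\mathcal I$ uniformly at random, and fix $z$. The families $\mathcal F(Q_s(z))$ are nested and do not depend on the order. So $\mathcal I$ can be enumerated in such a way that each of them is an initial segment. The $i$th set in this enumeration can be the minimum of one of the families only if it precedes the first $i-1$ sets in the random order. This has probability $1/i$. Therefore

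$$\mathbb E\,|U(z)|\le(n+1)(1+\ln|\mathcal I|)\le(n+1)^2(1+\ln q).$$

By Fubini's theorem, for some order the average of $|U(z)|$ over $Q_0$ obeys the same bound. Apply (8) to that order with $\omega_j=1$.

Now let $S\supset H(c)$. The violators of a stationary point of $M_S(c)$ lie outside $S$, so by (a) there are none. Conversely, by (b) and $h_H\le h_S\le h$, every stationary point of $M(c)$ is stationary for $M_S(c)$ with the same value. The global minimizers are the stationary points of least value, so they also agree. ∎

The next proposition transfers estimates from the convex problems (6) to all stationary points at once.

**PROPOSITION 2.6** *Suppose that $(C_1)$–$(C_3)$ hold. For every fixed $S\neq\emptyset$ and every Borel set $A\subset R^n$,*

$$\mathbb E\,|A\cap T_S^{-1}(c)|\le\Theta^n\,\frac{\operatorname{vol}(A\cap B(\sigma\Theta))}{\operatorname{vol}B(\sigma\Theta)} .$$

*In particular, the expected number of stationary points of $M_S(c)$ is at most $\Theta^n$.*

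*Proof* By Proposition 2.4(i) we may assume that $A\subset B(\sigma\Theta)$. The area formula for Lipschitz maps [10, Section 3.3] gives

$$\int_{R^n}|A\cap T_S^{-1}(c)|\,dc=\int_A|\det DT_S(z)|\,dz\le\operatorname{vol}A .$$

Divide by $\operatorname{vol}B(\sigma)$. ∎

**COROLLARY 2.7** *Suppose that $(C_1)$–$(C_3)$ hold. Let $S$ consist of $m\ge2n+2$ draws from a distribution $p$ on $\mathbf q$, independent of each other and of $c$. Then, with probability at least $1-4^{n+1}\Theta^ne^{-\varepsilon m/4}$, every stationary point $x$ of $M_S(c)$ satisfies $p(V(S,x))\le\varepsilon$.*

*Proof* Let $A_S=\{z:p(V(S,x_S(z)))>\varepsilon\}$. By Proposition 2.6 and Fubini's theorem, it suffices to show that $\mathbb P(z\in A_S)\le4^{n+1}e^{-\varepsilon m/4}$ for each fixed $z$.

As in [5], split the draws into $2n+2$ blocks, each of size at least $m/(4n+4)$. By Proposition 2.4(iii) and (iv), some union $S'$ of $n+1$ blocks satisfies $V(S',x_{S'}(z))=V(S,x_S(z))$. The remaining draws, at least $m/4$ in number, miss this set. For a fixed choice of blocks, the probability that $V(S',x_{S'}(z))$ has mass above $\varepsilon$ and is missed by the remaining draws is at most $e^{-\varepsilon m/4}$. There are at most $4^{n+1}$ choices. ∎

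## 3. Randomized truncation algorithm

A test set need not be computed. Following Clarkson [8], we sample functions according to weights and double the weights of violators. If every function were evaluated at every iteration, the resulting bound on the number of evaluations would be $O(q\ln^2q)$.

Two changes remove the logarithms. The initial weights are random, and a function is evaluated with probability proportional to its weight, up to a cap of one. A function of small weight is then slow to detect, but we will show that some test set contains few such functions.

**Algorithm 1** (Randomized truncation algorithm)

**Data.** $X$, $h_1,\dots,h_q$, $c$, and a solver that returns a stationary point of $M_S(c)$ and the value of $h_S$ there.

**Parameter.** $\Lambda\ge1$.

*Step 0.* Draw a uniformly random permutation $\pi$ of $\mathbf q$, independent of $c$. Let $w_j$ be the least power of two with $w_j\ge\sqrt{q/\pi(j)}$. Set $k=1$.

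(Truncation step)

*Step 1.* Draw $k^3$ indices independently, with probabilities $w_j/w(\mathbf q)$. Let $S$ be the set of indices drawn.

*Step 2.* Obtain a stationary point $x$ of $M_S(c)$ from the solver.

(Screening step)

*Step 3.* Draw $\tau$ uniformly from $(0,\Lambda)$. Evaluate $h_j(x)$ for all $j$ with $w_j\ge\tau$, and let $W$ be the set of violators found.

*Step 4.* If $\tau\le1$ and $W=\emptyset$, return $x$.

*Step 5.* If $w(W)\le w(\mathbf q)/k^2$, double $w_j$ for every $j\in W$. In either case set $k=k+1$ and go to Step 1.

*Remark 2* The solver may choose among the stationary points by any measurable rule that depends on the data and on the past of the run. In particular, it may return saddle points or maximizers.

For the analysis, order the sets $I\in\mathcal I$ by the value of $\sum_{j\in I}2^{\pi(j)}$, and let $H_\pi(c)$ be the corresponding test set (7). We call $\pi(j)$ the position of $j$.

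**PROPOSITION 3.1** *Suppose that $(C_1)$–$(C_3)$ hold. With expectation over $c$ and $\pi$,*

$$\mathbb E\sum_{j\in H_\pi(c)}\sqrt{\pi(j)/q}\le C_n\Theta^n,\qquad \mathbb E\,|H_\pi(c)|\le C_n\Theta^n(1+\ln q)^{n+1}.$$

*Proof* By (8), applied for each $\pi$, it suffices to prove these bounds without the factor $\Theta^n$ for $U(z)$ in place of $H_\pi(c)$, with $z$ fixed.

Write $\mathcal F_s=\mathcal F(Q_s(z))$. These finite families decrease, so they are eventually constant. For $A\subset\mathbf q$ let

$$D(A)=\sup\{s: A\text{ contains a member of }\mathcal F_s\},$$

with $D(A)=-1$ if there is no such $s$. Call $j\in A$ *critical* for $A$ if $D(A\setminus\{j\})<D(A)$. If $D(A)\ge0$, then $A$ contains a set $I\in\mathcal I$ with $D(I)=D(A)$, and every critical element lies in $I$. So every $A$ has at most $n+1$ critical elements. These notions do not depend on $\pi$.

Let the elements of $I=\min\mathcal F_s$ have positions $p_1>\dots>p_r$. For $i\le r$, let $A_i$ consist of the elements with positions in

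$$\{1,\dots,p_i\}\cup\{p_1,\dots,p_{i-1}\}.$$

Then $A_i\supset I$. If the element at position $p_i$ is removed from $A_i$, every subset of what remains precedes $I$ in the order, so it is not in $\mathcal F_s$. Thus that element is critical for $A_i$.

Now fix arbitrary positions $p_1>\dots>p_a$, define the sets $A_i$ in the same way, and reveal $\pi$ from position $q$ downwards. Just before position $p_i$ is revealed, the set $A_i$ is known, and the element at that position is uniform among $p_i$ candidates. Hence the probability that the element at $p_i$ is critical for $A_i$ for every $i\le a$ is at most $\prod_{i\le a}(n+1)/p_i$.

By the preceding paragraph but one, every element of $U(z)$ ends such a sequence of critical elements, with $a\le n+1$. So for any function $\varphi\ge0$,

$$\mathbb E\sum_{j\in U(z)}\varphi(\pi(j))\le\sum_{a=1}^{n+1}(n+1)^a\sum_{q\ge p_1>\dots>p_a\ge1}\frac{\varphi(p_a)}{p_1\cdots p_a}.$$

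For $\varphi(p)=\sqrt{p/q}$, repeated use of $\sum_{p\le p'}p^{-1/2}\le2\sqrt{p'}$ bounds the inner sum by $2^a$. For $\varphi=1$, the inner sum is at most $(1+\ln q)^a$. ∎

**THEOREM 3.2** *Suppose that $(C_1)$–$(C_3)$ hold. Let $k^*$ be the number of iterations of Algorithm 1. Expectations are over $c$ and the random choices of the algorithm.*

(i) *The algorithm stops with probability one and returns a stationary point of $M(c)$. If the solver returns local (global) minimizers, the output is a local (global) minimizer of $M(c)$.*

(ii) *If $\Lambda=(1+\ln q)^{n+2}$, then $\mathbb E\,k^*\le C_n\Theta^n(1+\ln q)^{n+2}$, and the expected total number of function evaluations in Step 3 is at most*

$$C_n\Theta^n\,q .$$

(iii) *If $\Lambda=1$, then $\mathbb E\,k^*\le C_n\Theta^n(1+\ln q)^2$.*

*In every case, at most $(k^*)^4$ functions are ever passed to the solver.*

*Proof* All weights are at least one. So at termination every function has been evaluated at $x$, and $V(S,x)=\emptyset$. The assertions about the output follow from the observation after Definition 2.1. The last assertion follows from $\sum_{k\le k^*}k^3\le(k^*)^4$.

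Initially $w(\mathbf q)\le2\sum_{p\le q}\sqrt{q/p}\le4q$. Since $\prod_{k\ge1}(1+k^{-2})<4$, the test in Step 5 ensures that

$$w(\mathbf q)\le16q\tag{11}$$

throughout the run.

Next we show that this test is usually passed. Let $\mathcal V(c)$ be the family of all sets $V(S,x)$ with $S\ne\emptyset$ and $x$ stationary for $M_S(c)$. By Proposition 2.4, each of them already arises from some $S\in\mathcal I$. Proposition 2.6 therefore gives $\mathbb E|\mathcal V(c)|\le q^{n+1}\Theta^n$. Put $k_0=\lceil\ln(2|\mathcal V(c)|)\rceil$. By concavity of the logarithm,

$$\mathbb E\,k_0\le2+(n+1)\ln q+n\ln\Theta.\tag{12}$$

Call the sample of iteration $k$ *good* if it meets every $V\in\mathcal V(c)$ with $w(V)>w(\mathbf q)/k^2$. Given $c$ and the past, the sample fails to be good with probability at most $|\mathcal V(c)|e^{-k}$. This is at most $1/2$ for $k\ge k_0$. Since $S$ misses $V(S,x)$, a good sample guarantees $w(W)\le w(\mathbf q)/k^2$, whichever point the solver returns.

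Now fix $c$, $\pi$ and any test set $H$ for $c$. Define

$$\Phi=\Lambda\chi+\sum_{j\in H}\ \sum_{i\ge0:\ 2^iw_j\le16q}\max\Big\{1,\frac{\Lambda}{2^iw_j}\Big\},$$

where $\chi=1$ before termination and $\chi=0$ afterwards. This quantity is nonnegative and never increases. Condition on a good sample and on the point $x$. There are two cases.

If $V(S,x)=\emptyset$, the algorithm stops with probability $1/\Lambda$, and $\Phi$ then decreases by $\Lambda$.

Otherwise there is $j\in V(S,x)\cap H$. It is evaluated with probability $\min\{1,w_j/\Lambda\}$. In that event $w_j$ is doubled, and by (11) $\Phi$ decreases by at least $\max\{1,\Lambda/w_j\}$.

In both cases the expected decrease is at least one. So each iteration $k\ge k_0$ that is started decreases $\Phi$ by at least $1/2$ in conditional expectation. Summing over $k$ and bounding the initial value of $\Phi$, we obtain

$$\mathbb E[k^*\mid c,\pi]\le k_0+2\Lambda+4\Lambda\sum_{j\in H}\sqrt{\pi(j)/q}+2|H|\log_2(32q).\tag{13}$$

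In particular $k^*$ is finite with probability one, which completes (i).

For (ii), take $H=H_\pi(c)$ in (13). Then (12) and Proposition 3.1 give $\mathbb E\,k^*\le C_n\Theta^n\Lambda$. By (11), the conditional expected number of evaluations in one execution of Step 3 is at most $\sum_jw_j/\Lambda\le16q/\Lambda$. So the expected total is at most $(16q/\Lambda)\,\mathbb E\,k^*\le C_n\Theta^nq$.

For (iii), take the test set of Theorem 2.3 in (13). ∎

We now return to the nonlinear program (3). Put $g=\max_jg_j$, and consider the following assumptions.

- $(C_4)$ $f$ and the $g_j$ are continuously differentiable near $X$ and become convex on $X$ after adding $\frac{\rho_0}2\|\cdot\|^2$, where $\rho_0>0$. There is $x^0\in X$ with $g(x^0)\le0$.
- $(C_5)$ There is $\mu>0$ such that, for every $x\in X$ with $0<g(x)\le\mu$, some $y\in X\setminus\{x\}$ satisfies $g'(x;y-x)\le-\mu\|y-x\|$.

Assumption $(C_5)$ is a quantitative Mangasarian–Fromovitz condition. By compactness it holds for some $\mu$ if, at each $x\in X$ with $g(x)=0$, some $y\in X$ satisfies $\nabla g_j(x)^{\mathrm T}(y-x)<0$ for all active $j$.

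Let $\Delta\ge f(x^0)-\min_Xf+2\sigma R$. For $\kappa>0$ put

$$h_j=f+\kappa\max\{g_j-b,0\}.\tag{14}$$

These functions satisfy $(C_2)$ with $\rho=(1+\kappa)\rho_0$. So for each fixed $b$, Theorems 2.3 and 3.2 apply with $\Theta=1+2(1+\kappa)\rho_0R/\sigma$.

**THEOREM 3.3** *Suppose that $(C_1)$, $(C_3)$ and $(C_4)$ hold, and let $0<\delta<1/2$. Apply Algorithm 1 to (14) with $\Lambda=(1+\ln q)^{n+2}$, so that the bounds of Theorem 3.2(ii) hold.*

(i) *Let $b=0$, let $(C_5)$ hold, and let $\kappa\mu>\max\{\Delta,\ \sigma+\max_X\|\nabla f\|\}$. Suppose that the solver returns stationary points of $M_S(c)$ whose objective value is at most that of $x^0$. Then the output is a KKT point of (3).*

(ii) *Let $b$ be uniform in $[0,\beta]$ and independent of $c$, and let $\kappa=5\Delta/(\beta\delta)$. Suppose that the solver returns global minimizers. Then, with probability at least $1-\delta$, the output is a global minimizer and a KKT point of (3).*

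(iii) *In case (ii), suppose that $f$ and the $g_j$ are polynomials of degree at most $d$ and that $X$ is a ball or a box. Then, with probability at least $1-2\delta$, an exact global minimizer of (3) is computed with*

$$O(\Theta^nq/\delta)+\big(\Theta(1+\ln q)/\delta\big)^{O(1)}$$

*real arithmetic operations, comparisons and random draws, including the work of the solver. The implied constants depend only on $n$ and $d$.*

*Proof* Write $f_c(x)=f(x)-c^{\mathrm T}x$, so that $f_c(x^0)-\min_Xf_c\le\Delta$. The function $h$ is the maximum of the differentiable functions $f$ and $f+\kappa(g_j-b)$. By the optimality condition for such a maximum, a stationary point of $M(c)$ that is feasible for (3) is a KKT point of (3), with $\sum_j\xi_j\le\kappa$. Likewise, a feasible global minimizer of $M(c)$ is a global minimizer of (3). So in (i) and (ii) only the feasibility of the output $x$ has to be shown.

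(i) Since $x$ has no violators, $f_c(x)+\kappa\max\{g(x),0\}\le f_c(x^0)$. Hence $g(x)\le\Delta/\kappa<\mu$. If $g(x)>0$, take $y$ from $(C_5)$. The derivative of the objective of $M(c)$ in the direction $y-x$ is at most

$$(\|\nabla f(x)\|+\sigma-\kappa\mu)\|y-x\|<0,$$

which contradicts stationarity.

(ii) Fix $c$, and let $v(b)$ be the optimal value of (3). The function $v$ is nonincreasing on $[0,\infty)$, and its total decrease is at most $\Delta$. Suppose that for some $b$ a global minimizer $x$ of $M(c)$ has $b'=g(x)>b$. Then

$$v(b')+\kappa(b'-b)\le f_c(x)+\kappa(b'-b)\le v(b).$$

So each such $b$ lies in an interval $[b,b']$ of length at most $(v(b)-v(b'))/\kappa$. Disjoint intervals of this kind have total length at most $\Delta/\kappa$. By the Vitali covering lemma [10, Section 1.5], the fivefold enlargements of some disjoint subfamily cover all these intervals. Hence the probability of such a $b$ is at most $5\Delta/(\kappa\beta)=\delta$.

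(iii) With one extra variable, $M_S(c)$ is a polynomial program with $|S|+O(1)$ constraints. We use the following known result [4, Chapter 14]. For a fixed number of variables and fixed degree, a global minimizer of a solvable polynomial program with $m$ constraints can be computed with $m^{O(1)}$ operations. It is returned as a real univariate representation of bounded degree, and the sign of a polynomial of bounded degree at that point is found with $O(1)$ operations. Thus each test in Step 3 costs $O(1)$.

By (11), the weights take at most $\log_2(32q)$ values. Store the indices of equal weight together. Then Step 0 costs $O(q)$, and each draw in Step 1 costs $O(\ln q)$. Steps 3–5 cost $O(\ln q)$ plus $O(1)$ for each function tested.

By Markov's inequality, with probability at least $1-\delta$ both $k^*$ and the number of tests are at most $2/\delta$ times their bounds in Theorem 3.2(ii). Together with (ii), this proves the assertion. ∎

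## 4. Examples

The first example shows that Theorem 2.3 fails without the perturbation.

*Example 4.1* Let $n=1$, $X=[-1,1]$, $c=0$ and $h_j(x)=-(x-a_j)^2$, where $a_j=-1+(2j-1)/q$. The optimal value is $-1/q^2$. If $j\notin S$, then $h_S(a_j)\le-4/q^2$. So no proper subfamily has the right optimal value, although $\rho=2$ for every $q$.

The second example shows that both factors $\Theta^n$ and $\ln q$ are needed.

*Example 4.2* Let $X=B(1)$, $R=\sigma=1$ and $\rho\ge16$, so that $\Theta=1+2\rho$. Let $q\ge(16\sqrt n\rho)^{2n}$. Choose grid points $a_1,\dots,a_q$, with repetitions allowed, such that every point of $X$ is within $\varepsilon=2\sqrt n\,q^{-1/n}$ of one of them. Put

$$h_j(x)=\|x\|^2-\frac{\rho+2}2\|x-a_j\|^2 .$$

These quadratics satisfy $(C_2)$.

**PROPOSITION 4.3** *In Example 4.2, the following hold for every $c\in B(1)$.*

(i) *Every test set has at least $\frac12(\rho/18)^n\ln q$ elements.*

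(ii) *If $M_S(c)$ and $M(c)$ have the same optimal value, then $|S|\ge\frac12(\sqrt\rho/6)^n\ln q$.*

*Proof* Let $\bar x=c/2$, $s(y)=\|y-\bar x\|$ and $A=\{y:\rho\varepsilon\le s(y)\le1/8\}\subset X$. Let $\nu$ be the measure with density $s(y)^{-n}/\operatorname{vol}B(1)$. Then

$$\nu(A)=n\ln\frac1{8\rho\varepsilon}=\ln q-n\ln(16\sqrt n\rho)\ge\tfrac12\ln q .$$

For $\theta\le1/2$, say that a point $a$ *serves* $y\in A$ if $\|a-y\|\le\theta s(y)$. In that case $\frac23s(a)\le s(y)\le2s(a)$ and $\|y-a\|\le2\theta s(a)$. So the points served by $a$ have $\nu$-measure at most $(3\theta)^n$. It follows that at least $\frac12(3\theta)^{-n}\ln q$ points are needed to serve all of $A$.

(i) Let $y\in A$ and $s=s(y)$. Choose $j$ with $\|a_j-y\|\le\varepsilon\le s/\rho$. Put $u=2(a_j-\bar x)/\rho$ and $x=a_j+u$. Then $\|x-\bar x\|<1/2$, so $x\in X$. Also $\nabla h_j(x)=c$, so $x$ is stationary for $M_{\{j\}}(c)$. Moreover,

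$$\varepsilon<\frac{15s}{8\rho}\le\|u\|\le\frac{17s}{8\rho}.$$

Hence $V(\{j\},x)=\{i:\|x-a_i\|<\|u\|\}$ is nonempty. A test set contains one of its elements $i$, and

$$\|a_i-y\|\le2\|u\|+\varepsilon\le6s/\rho .$$

So the points indexed by a test set serve $A$ with $\theta=6/\rho$.

(ii) For $y\in X$ we have

$$h_S(y)-c^{\mathrm T}y=s(y)^2-\|\bar x\|^2-\frac{\rho+2}2\min_{i\in S}\|y-a_i\|^2 .$$

In particular, the optimal value of $M(c)$ is at least $-\|\bar x\|^2-(\rho+2)\varepsilon^2/2$. If $M_S(c)$ has the same value, then for every $y\in A$,

$$\min_{i\in S}\|y-a_i\|^2\le\varepsilon^2+\frac{2s(y)^2}{\rho+2}\le\frac{4s(y)^2}{\rho}.$$

So the points indexed by $S$ serve $A$ with $\theta=2/\sqrt\rho$. ∎

## 5. Concluding remarks

For fixed $n$ and $\Theta$, a randomly perturbed weakly convex minimax problem depends on the number of its functions almost as a convex problem does. The Helly number $n+1$ is replaced by a quantity of order $\ln q$, and this loss is unavoidable. The expected number of function evaluations remains linear in $q$, and with prescribed probability only polylogarithmically many functions are differentiated. Truncation by function values, the principle behind [22], can therefore reach an exact solution of the perturbed problem while passing only a vanishing fraction of the constraints to the solver.

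The results have three limitations. They concern the perturbed problem, and we do not know the worst-case complexity in $q$ of finding a KKT point of (1) itself. They assume an exact solver, whose cost is bounded here only for polynomial data; for general smooth objectives, finding an accurate KKT point is CLS-complete in the worst case, even on a square [12]. Finally, the constants and sample sizes are large, and no numerical efficiency is claimed. Example 4.2 shows that the factor $\Theta^n$ cannot be removed from the size of a test set. Whether a well-chosen local solver can avoid it in Theorem 3.2 remains open.
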